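\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\WW}{\mathbb W}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathscr P}
\newcommand{\mm}{\mathfrak m}
\newcommand{\mc}{\mathcal}
\newcommand{\rd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Oscillations of the rescaled CBO]{Self--sustained oscillations and a sharp noise threshold for the rescaled Consensus--Based Optimization}
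\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rescaled Consensus--Based Optimization (CBO) attracts its particles to $\kappa$ times the consensus point and adds a floor $\delta>0$ to their multiplicative noise. We ask how small this floor may be. For a smooth objective with one non--degenerate minimizer off the coordinate hyperplanes, we find a sharp threshold $\delta_c=\Lambda/(\alpha\log\alpha)$, where $\alpha$ is the inverse temperature and $\Lambda$ is explicit. Above it, the invariant measure of the mean--field dynamics is locally exponentially stable. Below it, and down to exponentially small $\delta$, the invariant measure is still unique, but for generic initial data the consensus point has no long--time limit. This happens even for a quadratic objective in dimension one. Time--periodic solutions appear at the threshold. With several minimizers, convergence fails for every small fixed $\delta$ and all large $\alpha$.
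\end{abstract}

\maketitle

\section{Introduction}

Consensus--Based Optimization (CBO) \cite{PTTM,CCTT} searches for a global minimizer $x_*$ of a function $f:\RR^d\to\RR$ with a swarm of particles that uses only values of $f$. From its current distribution $\rho$, the swarm forms the \textit{consensus point}
\[
\mm_\alpha(\rho):=\frac{\int x\,e^{-\alpha f(x)}\rho(\rd x)}{\int e^{-\alpha f(x)}\rho(\rd x)},
\]
which favors the best particles when $\alpha$ is large. This paper concerns the \textit{rescaled} variant of \cite{HK1,HK2,HKS}, whose $N$ particles follow
\begin{equation}\label{particles}
\rd X^i_t=-\lambda\big(X^i_t-\kappa\mm_\alpha(\rho^N_t)\big)\rd t+\sigma\big(\delta I+D(X^i_t-\kappa\mm_\alpha(\rho^N_t))\big)\rd B^i_t .
\end{equation}
Here $\rho^N_t$ is the empirical measure, $D(x):=\operatorname{diag}(|x_1|,\dots,|x_d|)$, the $B^i$ are independent Brownian motions, and $\kappa\in(0,1)$. We call $\delta>0$ the \textit{noise floor}. The mean--field version of \eqref{particles} is
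\begin{equation}\label{CBO}
\rd X_t=-\lambda\big(X_t-\kappa\mm_\alpha(\rho_t)\big)\rd t+\sigma\big(\delta I+D(X_t-\kappa\mm_\alpha(\rho_t))\big)\rd B_t,\qquad \rho_t=\Law(X_t).
\end{equation}

\subsection{The long--time problem in the literature}

For the standard model ($\kappa=1$, $\delta=0$), well--prepared data converge to a Dirac mass \cite{CCTT}, and more general data approach $x_*$ over a finite horizon \cite{FKR}. Models with purely additive noise have been studied on the whole time axis in \cite{BDP,FHKM}. In particular, Fornasier, Huang, Klemenc and Malaspina \cite{FHKM} obtain exponential convergence to a Gaussian invariant measure when the minimizer is unique and $\alpha$ is large.

The closest work is that of Huang, Kouhkouh and Sun \cite{HKS}. They show that \eqref{CBO} converges exponentially to a unique invariant measure under a condition of the form $\kappa\lesssim L_\mm^{-2}$, where $L_\mm$ is a Lipschitz constant of $\mm_\alpha$ \cite[Theorem 3.3, Remark 3.6]{HKS}. They then study
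\begin{equation}\label{double}
\lim_{\alpha\to\infty}\ \lim_{t\to\infty}\ \mm_\alpha(\rho_t)
\end{equation}
at fixed $\kappa$, for one minimizer and for several. Since $L_\mm$ depends on $\alpha$, their contraction argument does not decide whether the inner limit exists for large $\alpha$. The uniform--in--time mean--field estimate of \cite[Theorem 2.8]{HK2} rests on a similar $\alpha$--dependent condition.

Outside optimization, McKean--Vlasov diffusions with periodic laws go back to Scheutzow \cite{Sch}. Cormier \cite{Cor} reads the stability of an invariant measure off the zeros of an analytic function when the diffusion matrix is constant, and \cite{CTV} proves a Hopf bifurcation for a mean--field model of neurons. We follow this general approach. We know of no earlier example of periodic or generically non--convergent behavior in a CBO dynamics for minimization.

\subsection{Motivation and the role of the noise floor}

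In \cite{HKS}, $\delta$ serves to make the equation elliptic, and its value is regarded as irrelevant to the asymptotics. The experiments there favor a small positive $\delta$. This suggests a question: \textit{how small can $\delta$ be if the swarm is to settle down?}

The following picture, which is not used in the proofs, explains why there is a restriction. For small $\delta$, most particles lie within $O(\delta)$ of the \textit{center} $c=\kappa\mm_\alpha$. Because $\kappa<1$, the minimizer lies far outside this cloud, so the consensus point is computed from a power--law tail. Suppose that the center moves to the right. The cloud lags behind, and the multiplicative noise spreads it to the left. The right tail is depleted by a relative amount $\dot c/\delta$, and this change reaches the minimizer after a time of order $\log(1/\delta)$. There it moves the consensus point again. The rescaling has thus created a feedback loop with a large gain and a long delay, and such loops tend to oscillate.

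\subsection{Highlights}

Assume $2\lambda>\sigma^2$. Precise statements are in Theorems \ref{thm:single} and \ref{thm:multi}.
\begin{itemize}
\item \textbf{A sharp threshold.} Let $f$ have one non--degenerate minimizer $x_*$, with no zero coordinate. For any $\kappa\in(0,1)$, set
\begin{equation}\label{deltac}
\delta_c(\alpha):=\frac{\Lambda}{\alpha\log\alpha},\qquad
\Lambda:=\frac{\kappa}{1-\kappa}\cdot\frac{(1+2\lambda/\sigma^2)^2}{e\,\lambda_{\min}\big(D(x_*)\nabla^2f(x_*)\big)} .
\end{equation}
For large $\alpha$, the unique invariant measure is locally exponentially stable if $\delta\ge(1+\eps)\delta_c$. If $e^{-\eps_0\alpha}\le\delta\le(1-\eps)\delta_c$, then $\mm_\alpha(\rho_t)$ converges only for a meager set of initial data. The function $f(x)=(x-1)^2$ is already an example.
\item \textbf{Periodic solutions.} For some $\delta\sim\delta_c$, equation \eqref{CBO} has a periodic solution. Its period is asymptotic to an explicit multiple of $\sqrt{\log\alpha}$.
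\item \textbf{Multiple--minimizer case.} Here a large $\alpha$ does not restore stability. For every small fixed $\delta$ and all large $\alpha$, the inner limit in \eqref{double} generically does not exist. This holds however small $\kappa$ is, and it covers non--discrete sets of minimizers.
\item \textbf{No uniform propagation of chaos.} In both unstable regimes, for small $\kappa$, the mean--field approximation of \eqref{particles} is generically not uniform in time (Corollary \ref{cor:chaos}).
\end{itemize}

\subsection{Strategy and organization}

There are three steps.

\underline{\textit{Step 1.}} In a frame that follows the center, the law of the process enters only through the velocity $\dot c$. The linear response to this velocity can be computed explicitly (Lemma \ref{lem:response}).

\underline{\textit{Step 2.}} The zeros of a $d\times d$ determinant built from this response give criteria for stability, generic non--convergence and periodic solutions (Theorems \ref{thm:stable}, \ref{thm:generic} and \ref{thm:hopf}).

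\underline{\textit{Step 3.}} Laplace's method, applied uniformly in $\delta$, locates these zeros.

The steps occupy \textbf{Sections \ref{sec:useful}}, \textbf{\ref{sec:inv}} and \textbf{\ref{sec:laplace}}. \textbf{Section \ref{sec:concl}} summarizes the results and their limits. \textbf{Appendix \ref{app}} proves a density property of the linearized flow.

\section{Useful estimates}\label{sec:useful}

We write $\mu(\phi)=\int\phi\,\rd\mu$, and $(\PP_p,\WW_p)$ for the Wasserstein space over $\RR^d$. A property is \textit{generic} in $\PP_p$ if it holds outside a meager set, and hence on a dense set. For vector--valued $\phi$, $\Cov_\eta(x,\phi)$ is the matrix with entries $\Cov_\eta(x_i,\phi_j)$, without complex conjugation. Functions of one real variable act on vectors componentwise. The following is assumed throughout.

\begin{assum}\label{assum}
\leavevmode
\begin{enumerate}
\item $f\in C^\infty(\RR^d)$, each derivative of order at least two is bounded, $\min f=0$, and $\liminf_{|x|\to\infty}f(x)/|x|^2>0$.
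\item $\kappa\in(0,1)$, $\delta>0$, $\alpha\ge1$ and $\beta:=2\lambda/\sigma^2>1$. We put $b:=1+\beta$.
\end{enumerate}
\end{assum}

In all proofs we use $\sigma^2t/2$ as the time variable, so that \eqref{CBO} reads
\begin{equation}\label{X}
\rd X_t=-\beta(X_t-c_t)\,\rd t+\sqrt2\,\big(\delta I+D(X_t-c_t)\big)\rd B_t
\end{equation}
with $c_t=\kappa\mm_\alpha(\rho_t)$. We recall three facts from \cite[Lemmas 2.3, 2.5, 2.8]{HKS}, which originate in \cite{CCTT,GHV}. For $\rho_0\in\PP_2$, equation \eqref{CBO} has a unique strong solution, with locally bounded second moment. Moreover,
\begin{equation}\label{mbounds}
|\mm_\alpha(\rho)|^2\le C_f\big(1+\rho(|\cdot|^2)\big),\qquad |\mm_\alpha(\rho)-\mm_\alpha(\tilde\rho)|\le L_\mm\WW_2(\rho,\tilde\rho),
\end{equation}
where $C_f$ depends only on $f$, and $L_\mm$ on $f$, $\alpha$ and a bound for $\rho(|\cdot|^2)$.

\begin{lemma}\label{lem:coupling}
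Let $X,\tilde X$ solve \eqref{X} with prescribed continuous centers $c,\tilde c$, square integrable initial data and the same Brownian motion. Then, with $C=C(\beta,d)$,
\begin{align*}
\tfrac{\rd}{\rd t}\EE|X_t-\tilde X_t|^2&\le-(\beta-1)\EE|X_t-\tilde X_t|^2+C|c_t-\tilde c_t|^2,\\
\tfrac{\rd}{\rd t}\EE|X_t|^2&\le-(\beta-1)\EE|X_t|^2+C(|c_t|^2+\delta^2).
\end{align*}
\end{lemma}

\begin{proof}
Let $Z=X-\tilde X$ and $a=c-\tilde c$. The drift of $|Z|^2$ is at most $-2\beta Z\cdot(Z-a)+2|Z-a|^2$. The drift of $|X|^2$ is $-2\beta X\cdot(X-c)+2\sum_i(\delta+|X_i-c_i|)^2$. In both, the quadratic term has coefficient $-2(\beta-1)$, and Young's inequality concludes.
\end{proof}

With \eqref{mbounds} and Gr\"onwall's inequality, this shows that for solutions of \eqref{CBO} the map $\rho_0\mapsto c_t$ is continuous on $\PP_2$.

If $c$ is $C^1$, then $Y_t:=(X_t-c_t)/\delta$ solves
\begin{equation}\label{Y}
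\rd Y_t=-(\beta Y_t+k_t)\,\rd t+\sqrt2\,(I+D(Y_t))\,\rd B_t,\qquad k_t:=\dot c_t/\delta .
\end{equation}
For $k=0$ the generator is $L=\sum_i\big((1+|y_i|)^2\partial_i^2-\beta y_i\partial_i\big)$. For $y\in\RR$ put $\xi=1/(1+|y|)$, and define a probability density $\pi_1$ and a bounded function $s$ by
\[
\pi_1(y)\propto\xi^{2+\beta}e^{-\beta\xi},\qquad s(y):=-\frac{\pi_1'(y)}{\pi_1(y)}=\sgn(y)\big((2+\beta)\xi-\beta\xi^2\big).
\]
Then $\pi:=\pi_1^{\otimes d}\in\PP_2$, and
\begin{equation}\label{stein}
\big((1+|y|)^2\pi_1\big)'=-\beta y\,\pi_1 .
\end{equation}
Hence $L$ is realized as the self--adjoint operator on $L^2:=L^2(\pi)$ associated with the form $\mc E(u)=\sum_i\int(1+|y_i|)^2|\partial_iu|^2\rd\pi$. The form domain is $\mc D=\{u\in L^2:\mc E(u)<\infty\}$, in which $C_c^\infty$ is dense by truncation and mollification. We write $L^2_0$ and $\mc D_0$ for the mean--zero subspaces. The operator $\mathsf Tu:=\nabla u-su$ is bounded from $\mc D$ to $(L_0^2)^d$, and $\int\phi\,\mathsf Tu\,\rd\pi=-\int u\nabla\phi\,\rd\pi$.

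\begin{lemma}\label{lem:linear}
\textup{(a)} $L\le-\beta$ on $L^2_0$. In particular $\|e^{tL}\|_{L^2_0\to\mc D_0}\le Ct^{-1/2}e^{-t}$.

\textup{(b)} For continuous $k$ and $u_0\in\mc D$, the equation
\begin{equation}\label{u}
\partial_tu=Lu+k_t\cdot\mathsf Tu
\end{equation}
has a unique solution in $C([0,\infty);\mc D)$. If $\Law(Y_0)=u_0\pi$, then $\Law(Y_t)=u_t\pi$ for all $t$. If $\sup|k|$ is small enough, then mean--zero solutions tend to $0$ in $L^2$.
\end{lemma}

\begin{proof}
(a) This is the classical variance bound of \cite{Cac}. By tensorization it suffices to take $d=1$. Cauchy--Schwarz and \eqref{stein} give
\begin{align*}
\operatorname{Var}_\pi(u)&\le\iint_{x<x'}(x'-x)\int_x^{x'}u'(y)^2\,\rd y\;\pi(\rd x)\pi(\rd x')\\
&=\int u'(y)^2\int_y^\infty x\,\pi_1(x)\,\rd x\,\rd y=\beta^{-1}\mc E(u).
\end{align*}

(b) Existence and uniqueness follow from (a) and Duhamel's formula. The mean is conserved, and $\int u\,\mathsf Tu\,\rd\pi=-\frac12\int su^2\rd\pi$. Testing \eqref{u} with $u$ gives the last claim, and testing with $u^-$ shows that nonnegativity is preserved. So $u_t\pi$ is a weakly continuous probability solution of the Fokker--Planck equation of \eqref{Y}. When the drift grows at most linearly and the diffusion matrix at most quadratically, every such solution is the flow of marginals of a weak solution of the SDE \cite{BRS}. That solution is unique in law, since the coefficients of \eqref{Y} are Lipschitz.
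\end{proof}

For $\re z\ge0$ define, using the one--dimensional operator $L$, the \textit{response function}
\begin{equation}\label{h}
h_z:=s-z(z-L)^{-1}s,\qquad h_z^\delta(y):=\delta^{-1}h_z(y/\delta).
\end{equation}
It describes the relative change of the density at distance $y$ from a center that moves like $e^{zt}$. We need it on the strip $\mathbb S:=\{0\le\re z\le1\}$. Write
\[
z=q(r):=r(r+b),\qquad r=r_1+ir_2:=\tfrac12\big(\sqrt{b^2+4z}-b\big).
\]
On $\mathbb S$ we have $r_1\ge0$ and $\re z=r_1^2+br_1-r_2^2$. Therefore
\begin{equation}\label{rbound}
|r|^2\le2r_1^2+br_1,\qquad\text{with equality when }\re z=0 .
\end{equation}

\begin{lemma}\label{lem:response}
We have $\sup_{z\in\mathbb S}\|h_z\|_\infty<\infty$. Let $A(z):=q(1)^2/(q(1)-z)$. There is a function $K$, holomorphic near $\mathbb S$ and with $K(0)=1$, such that as $\delta\to0$
\[
h^\delta_z(y)=
\begin{cases}
\dfrac{A(z)}{y}-zK(z)\,\delta^{r-1}\sgn(y)|y|^{-r}+O(\delta+\delta^{r_1})&\text{if }r_1\le3,\\[2mm]
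O(1)&\text{if }r_1\ge3,
\end{cases}
\]
in $C^2$ on compact subsets of $\RR\setminus\{0\}$, uniformly in $z\in\mathbb S$.
\end{lemma}

\begin{proof}
The function $(z-L)^{-1}s$ is odd, so we work on $y>0$. There $L\xi^n=q(n)\xi^n-\beta n\xi^{n+1}$ for all $n\in\CC$. Thus $\psi_z(\xi)=\sum_{n\ge1}a_n\xi^n$ solves $(z-L)\psi_z=s$ if
\[
a_1=\frac{q(1)}{z-q(1)},\qquad a_2=-\frac{\beta(1+a_1)}{z-q(2)},\qquad a_n=-\frac{\beta(n-1)}{z-q(n)}\,a_{n-1}\quad(n\ge3).
\]
On $\mathbb S$ we have $|z-q(n)|\ge n^2$, so $|a_n|\le C\beta^n/((1+|z|)\,n!)$. In the same way, $(z-L)(\xi^rM_r(\xi))=0$ for Kummer's series
\[
M_r(\xi)=\sum_{n\ge0}\frac{(\beta\xi)^n}{n!}\prod_{j=0}^{n-1}\frac{r+j}{2r+b+1+j}.
\]
Each factor in the product has modulus at most $1$ and tends to $\frac12$ as $|z|\to\infty$. Hence $M_r(1)\to e^{\beta/2}$. Also $M_r(1)\neq0$ on $\mathbb S$. Otherwise the odd extension of $\xi^rM_r(\xi)$ would be an eigenfunction of $L$ in $\mc D_0$ with eigenvalue $z$, contrary to Lemma \ref{lem:linear}(a). So $K(z):=-\psi_z(1)/M_r(1)$ is holomorphic near $\mathbb S$, and $zK(z)$ is bounded on $\mathbb S$. Since $\psi_0=-\xi$ and $M_0=1$, we have $K(0)=1$.

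The function $\psi_z+K(z)\xi^rM_r$ vanishes at $y=0$. Its odd extension is $C^1$ and belongs to $\mc D_0$, so it equals $(z-L)^{-1}s$. Consequently
\[
h_z=(s-z\psi_z)(\xi)-zK(z)\,\xi^rM_r(\xi)\qquad(y>0),
\]
which is uniformly bounded. The first term is $A(z)\xi$ plus $\xi^2$ times a power series that is uniformly bounded on $|\xi|\le2$.

For $h_z^\delta$ we substitute $\xi=\delta/(\delta+y)$ and divide by $\delta$. If $r_1\le3$, then $r$ is bounded by \eqref{rbound}, and $\xi^rM_r(\xi)=\delta^r(y^{-r}+O(\delta))$. If $r_1\ge3$, each derivative of $\xi^r$ costs a factor $O(r_1)$, and $\delta^{-1}r_1^2\xi^{r_1}$ is bounded.
\end{proof}

\section{On the invariant measures}\label{sec:inv}

In this section, constants may depend on all the parameters.

\subsection{Description}

Let $\pi_c$ be the law of $c+\delta Y$ with $Y\sim\pi$. Define
\[
\eta_c:=\frac{e^{-\alpha f}\pi_c}{\pi_c(e^{-\alpha f})},\qquad \Psi(c):=\kappa\mm_\alpha(\pi_c),\qquad \mc C:=\{c\in\RR^d:\Psi(c)=c\}.
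\]

\begin{lemma}\label{lem:inv}
The invariant measures of \eqref{CBO} in $\PP_2$ are the $\pi_c$ with $c\in\mc C$. If $c_t\to c$ along a solution, then $c\in\mc C$ and $\rho_t\to\pi_c$ in $\PP_2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:linear}(b), $\pi_c$ is invariant for \eqref{X} with constant center $c$. If $c_t\to c$, Lemma \ref{lem:coupling} gives $\rho_t\to\pi_c$, and then $c=\Psi(c)$ by \eqref{mbounds}. Both claims follow.
\end{proof}

\subsection{The characteristic equation}

Regard $x=c+\delta y$ and $w=e^{-\alpha f(x)}$ as functions of $y$. For a signed measure $\mu$ with $\mu(w)>0$, set
\[
\mm:=\frac{\mu(xw)}{\mu(w)},\qquad G(c,\mu):=c-\kappa\mm,\qquad V(c,\mu):=\kappa\,\frac{\mu(L(xw))-\mm\,\mu(Lw)}{\mu(w)}-G(c,\mu).
\]
The function $e^{-\alpha f}$ is in the Schwartz class. So $w$, $xw$, $Lw$ and $L(xw)$ are bounded and Lipschitz in $y$, and depend smoothly on $(c,\delta)$ in that norm. Along a solution of \eqref{CBO}, with $\mu_t=\Law(Y_t)$, we have $G(c_t,\mu_t)=0$. It\^o's formula in \eqref{X} then shows that $c$ is $C^1$, with $\dot c_t=V(c_t,\mu_t)$.

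When $\mu=(1+v)\pi$ we write $G(c,v)$ and $V(c,v)$. These are smooth functions on the open subset $\{\mu(w)>0\}$ of $\mc H:=\RR^d\times L_0^2$. By Lemma \ref{lem:linear}(b), a solution of \eqref{CBO} with $v_0\in\mc D_0$ is a global solution of
\begin{equation}\label{system}
\dot c=V(c,v),\qquad \partial_tv=Lv+\delta^{-1}V(c,v)\cdot\mathsf T(1+v).
\end{equation}
This is a semilinear parabolic equation. Its linear part $\mc L:=\operatorname{diag}(-I,L)\le-1$ is self--adjoint, and the rest is smooth from an open subset of the form domain $\mc V:=\RR^d\times\mc D_0$ into $\mc H$. It therefore generates a local semiflow $\Phi_t$ on $\mc V$ which is $C^1$ in the initial datum, with derivative given by the variational equation \cite[\S\S3.3--3.4]{Hen}. In the time derivatives of $\mu(w)$ and $\mu(xw)$, the terms containing $\dot c$ cancel. Hence every solution of \eqref{system} satisfies
\begin{equation}\label{Gdot}
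\tfrac{\rd}{\rd t}G=-G .
\end{equation}

Fix $c_*\in\mc C$. Then $(c_*,0)$ is an equilibrium of \eqref{system}, and near it
\begin{equation}\label{Vexp}
V(c,\mu)=J(c-c_*)+(\mu-\pi)(\phi)+O\big(|c-c_*|^2+\WW_2(\mu,\pi)^2\big)
\end{equation}
for probability measures $\mu$, with a matrix $J$ and a bounded Lipschitz $\phi:\RR^d\to\RR^d$. The derivatives of $V$ and $G$ at the equilibrium, and the linearization of \eqref{system}, are
\begin{gather*}
V'(\gamma,v)=J\gamma+\pi(\phi v),\qquad G'(\gamma,v)=\gamma-\kappa\Cov_{\eta_{c_*}}\big(x,\ \delta^{-1}s(y)\cdot\gamma+v(y)\big),\\
\mc A(\gamma,v)=\big(V'(\gamma,v),\ Lv-\delta^{-1}s\cdot V'(\gamma,v)\big).
\end{gather*}
Define
\begin{equation}\label{H}
H(z):=\kappa\Cov_{\eta_{c_*}}\big(x,\,h_z^\delta(x-c_*)\big),\qquad \Delta(z):=\det(I-H(z)).
\end{equation}
By \eqref{h} and the spectral theorem, $H$ is holomorphic near $\{\re z\ge0\}$ and tends to $0$ at infinity in this half--plane. With $v_{z,\gamma}:=-\delta^{-1}z(z-L)^{-1}(s\cdot\gamma)$, we have
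\begin{equation}\label{GH}
G'(\gamma,v_{z,\gamma})=(I-H(z))\gamma .
\end{equation}

\begin{lemma}\label{lem:spec}
The spectrum of $\mc A$ in $\{\re z\ge-\frac12\}$ consists of finitely many eigenvalues of finite multiplicity. Those with $\re z\ge0$ are exactly the zeros of $\Delta$.
\end{lemma}

\begin{proof}
The first claim holds because $\mc A-\mc L$ is bounded and of finite rank. By \eqref{Gdot}, $G'\mc A=-G'$. An eigenvector with $\re z\ge0$ has the form $(\gamma,v_{z,\gamma})$ with $\gamma\neq0$, and it satisfies $(1+z)G'(\gamma,v_{z,\gamma})=0$. So $\Delta(z)=0$.

Conversely, let $H(z)\gamma=\gamma\ne0$. Then $(\mc A-z)(\gamma,v_{z,\gamma})=(a,-\delta^{-1}s\cdot a)$ with $a=V'(\gamma,v_{z,\gamma})-z\gamma$. Applying $G'$ gives $0$ on the left and $a$ on the right. So $a=0$, and $z$ is an eigenvalue.
\end{proof}

\subsection{Long--time limit}

The first criterion is an analogue of \cite[Theorem 2.5]{Cor} for the present law--dependent diffusion.

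\begin{theorem}\label{thm:stable}
Let $c_*\in\mc C$, and suppose that $\Delta$ has no zero with $\re z\ge0$. Then $\pi_{c_*}$ is locally exponentially stable: there are $C,\theta>0$ such that
\[
\WW_2(\rho_t,\pi_{c_*})\le Ce^{-\theta t}\,\WW_2(\rho_0,\pi_{c_*})\qquad(t\ge0)
\]
for all $\rho_0$ in a $\WW_2$--neighborhood of $\pi_{c_*}$.
\end{theorem}

\begin{proof}
The semigroup $e^{t\mc A}$ is analytic, so Lemma \ref{lem:spec} gives $\|e^{t\mc A}\|_{\mc H}\le Ce^{-2\theta t}$ for some $0<\theta<(\beta-1)/2$. Let $P_t$ be the Markov semigroup of $L$. By interior Schauder estimates, $P_t\phi$ is $C^{1,2}$ for $t>0$. By Lemma \ref{lem:coupling}, $\|\nabla P_t\phi\|_\infty\le Ce^{-(\beta-1)t/2}$. Put
\[
\mathsf d_t:=|c_t-c_*|+\WW_2(\mu_t,\pi),\qquad \tilde v_t:=-\int_0^tP_{t-\tau}(s\cdot k_\tau)\,\rd\tau .
\]
It\^o's formula and an integration by parts give, respectively,
\[
\mu_t(\phi)=\mu_0(P_t\phi)-\int_0^t\mu_\tau(k_\tau\cdot\nabla P_{t-\tau}\phi)\,\rd\tau,\qquad
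\pi(\phi\tilde v_t)=-\int_0^t\pi(k_\tau\cdot\nabla P_{t-\tau}\phi)\,\rd\tau .
\]
Let $W_t=(c_t-c_*,\tilde v_t)$ and $R_t=\dot c_t-V'W_t$. Then $\dot W=\mc AW+(R,-\delta^{-1}s\cdot R)$, and by \eqref{Vexp}
\[
R_t=O(\mathsf d_t^2)+(\mu_0-\pi)(P_t\phi)-\int_0^t(\mu_\tau-\pi)(k_\tau\cdot\nabla P_{t-\tau}\phi)\,\rd\tau .
\]
Suppose that $\mathsf d_t\le\eps$ on $[0,t_1]$, and write $[g]=\sup_{t\le t_1}e^{\theta t}|g_t|$. The equation for $W$ and Lemma \ref{lem:coupling} give $[\mathsf d]+[k]\le C(\mathsf d_0+[R])$. The formula for $R$ gives
\[
[R]\le C\mathsf d_0+C\eps[\mathsf d]+[k]\int_0^\infty e^{\theta t}\sup_{\WW_2(\mu,\pi)\le\eps}|(\mu-\pi)(\nabla P_t\phi)|\,\rd t .
\]
Each $\nabla P_t\phi$ is bounded and continuous, so the integral tends to $0$ with $\eps$ by dominated convergence. For small $\eps$ we obtain $[\mathsf d]\le C\mathsf d_0$, with $C$ independent of $t_1$. If $C\mathsf d_0<\eps$, continuity allows $t_1=\infty$. Finally, $\mathsf d_t$ is comparable to $\WW_2(\rho_t,\pi_{c_*})$ by \eqref{mbounds}.
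\end{proof}

The second criterion is global. It uses the classical combination of an invariant cone with backward uniqueness; compare \cite[Chapters 6--7]{Hen}.

\begin{theorem}\label{thm:generic}
Suppose that for every $c_*\in\mc C$ the function $\Delta$ has more than $2d$ distinct zeros with $\re z>0$. Let $p\ge2$. Then for generic $\rho_0\in\PP_p$, $\mm_\alpha(\rho_t)$ does not converge as $t\to\infty$, and $\rho_t$ does not converge weakly to a probability measure.
\end{theorem}

\begin{proof}
Fix $c_*\in\mc C$.

\textit{Step 1. (A cone condition.)} Let $\Pi_+$ be the spectral projection of $\mc A$ for $\{\re z>0\}$, and let $\Pi_-=I-\Pi_+$. The range $E_+$ of $\Pi_+$ has dimension greater than $2d$. Choose $1<a<a'$ and an equivalent norm on $\mc V$ with $\|W\|=\max(\|\Pi_+W\|,\|\Pi_-W\|)$, such that $e^{\mc A}$ expands by at least $a'$ on $E_+$ and has norm at most $a$ on $\Pi_-\mc V$. Let $\mc U$ be a closed ball around $(c_*,0)$ on which $\|\Phi_1'-e^{\mc A}\|\le(a'-a)/2$.

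Let $W_n$ be the difference of two orbits of $\Phi_1$ that stay in $\mc U$. If $\|\Pi_+W_n\|\ge\|\Pi_-W_n\|$, then
\[
\|\Pi_+W_{n+1}\|\ge\tfrac{a+a'}2\|\Pi_+W_n\|\ge\|\Pi_-W_{n+1}\|.
\]
Since $W_n$ is bounded, we must have
\begin{equation}\label{cone}
\|\Pi_+W_0\|\le\|\Pi_-W_0\| .
\end{equation}

\textit{Step 2. (The center controls the state.)} We claim that there is $\eps=\eps(c_*)>0$ such that a solution of \eqref{CBO} with $v_0\in\mc D_0$ and $\limsup|c_t-c_*|\le\eps$ eventually stays in $\mc U$. Indeed, Lemma \ref{lem:coupling} gives $\limsup\WW_2(\mu_t,\pi)\le C\eps$. By \eqref{Vexp}, $|k_t|\le C\eps$ after some time $t_0$. Lemma \ref{lem:linear}(a) then yields
\[
\|v_t\|_{\mc D}\le e^{-(t-t_0)}\|v_{t_0}\|_{\mc D}+C\eps\int_{t_0}^t(t-\tau)^{-1/2}e^{-(t-\tau)}(1+\|v_\tau\|_{\mc D})\,\rd\tau .
\]
For small $\eps$ this shows first that $\|v_t\|_{\mc D}$ is bounded, and then that $\limsup\|v_t\|_{\mc D}\le C\eps$. The constant does not depend on the solution, which proves the claim.

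\textit{Step 3. (Nowhere density.)} The set $F_n(c_*):=\{\rho_0\in\PP_p:|c_t-c_*|\le\eps\text{ for all }t\ge n\}$ is closed. Suppose that it has an interior point $\rho_0$. We may take $\rho_0$ to be a finite mixture of Gaussians, so that $u_0=1+v_0$ is positive, continuous and in $\mc D$. With $x=c_0+\delta y$, consider the Banach space
\[
E:=\Big\{\varphi\in\mc D_0:\ \|\varphi\|_{\mc D}+\|\varphi/u_0\|_\infty<\infty,\ \ \int(\kappa x-c_0)\,w\,\varphi\,\rd\pi=0\Big\}.
\]
For $\varphi$ in a small ball of $E$, the law of $c_0+\delta Y$ with $Y\sim(u_0+\varphi)\pi$ has center $c_0$ and lies in $F_n(c_*)$. By Step 2, this ball is the union over $m\in\mathbb N$ of the relatively closed sets
\[
\{\varphi:\Phi_j(c_0,v_0+\varphi)\in\mc U\text{ for all integers }j\ge m\}.
\]
By Baire's theorem, one of them has an interior point $\varphi_0$. Let $\mc J=\Phi_m'(c_0,v_0+\varphi_0)$. Passing to the limit in difference quotients, we see that every vector in the closure of $\mc J(\{0\}\times E)$ satisfies \eqref{cone}.

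On the other hand, $E$ is cut out of a dense subspace of $\mc D_0$ by $d$ continuous linear conditions. So the closure of $\{0\}\times E$ has codimension at most $2d$ in $\mc V$. By Lemma \ref{lem:dense}, $\mc J$ has dense range, so the closure of $\mc J(\{0\}\times E)$ also has codimension at most $2d$. It therefore contains a nonzero vector of $E_+$, which violates \eqref{cone}.

\textit{Step 4. (Conclusion.)} Countably many of the open balls $B(c_*,\eps(c_*))$ cover $\mc C$. By Lemma \ref{lem:inv}, if $c_t$ converges, then $\rho_0$ lies in one of the corresponding countably many sets $F_n(c_*)$. Weak convergence of $\rho_t$ would imply convergence of $c_t$, because $e^{-\alpha f}$ and $xe^{-\alpha f}$ are bounded and continuous.
\end{proof}

\subsection{Periodic solutions}

The last criterion is a Hopf bifurcation theorem. As in \cite{CMY}, a topological count replaces the usual simplicity and transversality conditions.

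\begin{theorem}\label{thm:hopf}
Let $S$ be a $d\times d$ matrix with eigenvalue $1$, and let $\eps\in(0,1)$ be such that $I-e^{-\zeta}S$ is invertible for $|\zeta|=\eps$. There is $\eps'=\eps'(S,\eps)>0$ with the following property. Suppose that $\delta>0$, $\omega>0$ and an equilibrium center $c_*$ depend continuously on $\zeta\in\mathbb D:=\{|\zeta|\le\eps\}\subset\CC$, and that on $\mathbb D$
\[
\|H(i\omega)-e^{-\zeta}S\|\le\eps',\qquad \Delta(in\omega)\ne0\quad\text{for }n\in\mathbb Z\setminus\{\pm1\}.
\]
Then for some $\zeta\in\mathbb D$ there is a solution for which $\rho_t\in\PP_2$ and $c_t$ are periodic, with minimal period $2\pi/\omega$.
\end{theorem}

\begin{proof}
\textit{Step 1. (Reduction.)} Let $\vartheta=\omega t\in\TT=\RR/2\pi\mathbb Z$, and put $c=c_*+\gamma(\vartheta)$ with $\gamma$ small in $H^2(\TT;\RR^d)$. By Fourier series and Lemma \ref{lem:linear}(a), $\omega\partial_\vartheta-L$ is an isomorphism from $H^2(\TT;L_0^2)\cap H^1(\TT;\operatorname{Dom}L)$ onto $H^1(\TT;L^2_0)$. Multiplication by $\gamma'$ is bounded on the latter space. So
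\[
\omega\partial_\vartheta v-Lv=\delta^{-1}\omega\gamma'\cdot\mathsf T(1+v)
\]
has a unique solution $v$, which depends smoothly on $(\gamma,\omega,\delta)$.

It remains to solve $\mc G(\gamma,\zeta):=G(c_*+\gamma,v)=0$ in $H^2(\TT;\RR^d)$. The map $\mc G$ is smooth in $\gamma$, with derivatives continuous in $\zeta$. It vanishes at $\gamma=0$ and commutes with time shifts. By \eqref{GH}, its derivative at $0$ multiplies the $n$-th Fourier coefficient by $I-H(in\omega)$.

Write $\gamma=\varrho(\mathbf ae^{i\vartheta}+\bar{\mathbf a}e^{-i\vartheta})+\gamma^\perp$, where $\varrho>0$, $\mathbf a\in\CC^d$ is a unit vector, and $\gamma^\perp$ has no modes $\pm1$. The implicit function theorem solves the modes $n\ne\pm1$ of $\mc G=0$ uniquely, with $\gamma^\perp=O(\varrho^2)$ uniformly in $(\mathbf a,\zeta)$. The first mode, divided by $\varrho$, is then a continuous map
\[
F(\mathbf a,\zeta)=(I-H(i\omega))\mathbf a+O(\varrho),\qquad F(e^{i\varphi}\mathbf a,\zeta)=e^{i\varphi}F(\mathbf a,\zeta).
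\]

\textit{Step 2. (Existence of a zero.)} Such a map is a section of the complex bundle $\mc O(1)^{\oplus d}$ over $\mathbb{CP}^{d-1}\times\mathbb D$. The base and the fiber have the same dimension. So a section without zeros on the boundary has a signed number of zeros, its relative Euler number, which is stable under uniformly small perturbations. For $d=1$ this is a winding number.

The section $(I-e^{-\zeta}S)\mathbf a$ has no boundary zeros. After perturbing $S$ so that its eigenvalues are simple, this section has finitely many zeros, and at least one. Each counts positively, because the section is holomorphic. The Euler number is therefore nonzero, and $F$ has a zero when $\eps'$ and $\varrho$ are small.

\textit{Step 3. (Back to the process.)} We have found a periodic solution $u=1+v$ of \eqref{u}, with $k=O(\varrho)$ and $G=0$. By Lemma \ref{lem:linear}(b), it attracts the solution of \eqref{u} that starts from $1$. The latter consists of probability densities, with bounded second moments by Lemma \ref{lem:coupling}. Hence $u_t\pi\in\PP_2$, and it is the law of a solution of \eqref{Y}. Since $G=0$, the process $c_t+\delta Y_t$ solves \eqref{CBO}. The period is minimal because the first Fourier coefficient of $c$ is nonzero.
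\end{proof}

\section{Laplace's principle and loss of convergence}\label{sec:laplace}

From now on $f$, $\kappa$ and $\beta$ are fixed, and constants do not depend on $\alpha$ or $\delta$. Let $\mc M=\{f=0\}$. The next assumption places the minimizers in the tail of the swarm, in every coordinate.

\begin{assum}\label{assum:sep}
We have $x_i\ne c_i$ for all $x\in\mc M$, $c\in\kappa\conv\mc M$ and $1\le i\le d$.
\end{assum}

If no minimizer has a zero coordinate, this holds for all small $\kappa$, and for all $\kappa\in(0,1)$ when the minimizer is unique.

Let $U$ be the open $\varrho$--neighborhood of $\mc M$, and $\mc K$ the closed $\varrho$--neighborhood of $\kappa\conv\mc M$. We fix $\varrho>0$ so small that $|x_i-c_i|\ge\varrho$ for $x\in U$ and $c\in\mc K$.

\begin{lemma}\label{lem:local}
Under Assumption \ref{assum:sep}, there is $\eps_0>0$ such that the following hold for large $\alpha$ and all $\delta\ge e^{-\eps_0\alpha}$.
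\begin{enumerate}
\item[(a)] $\int_{U^c}(1+|x|^2)\,\rd\eta_c\le e^{-2\eps_0\alpha}$ for every $c\in\RR^d$.
\item[(b)] For $c\in\mc K$, the density of $\eta_c$ on $U$ is proportional to $e^{-\alpha f+g}$, with $|g|+|\nabla g|\le C$.
\item[(c)] $\emptyset\ne\mc C\subset\mc K$, and $\sup_{c\in\mc C}\operatorname{dist}(c,\kappa\conv\mc M)\to0$ as $\alpha\to\infty$, uniformly in $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\pi_1(y)/\pi_1(y')\le e^\beta(1+|y-y'|)^{2+\beta}$. Bound the normalizing constant of $\eta_c$ from below by integrating over a ball of radius $\alpha^{-1/2}$ around a minimizer, on which $\alpha f\le C$. With $n=d(2+\beta)$, this gives
\[
\eta_c(x)\le C\alpha^{d/2}(1+\delta^{-1})^n(1+|x|)^ne^{-\alpha f(x)}\qquad\text{for all }x,c .
\]
Since $f\ge C^{-1}(1+|x|^2)$ outside $U$, (a) follows for small $\eps_0$. Claim (b) holds because $\pi_1$ is even and $|\delta^{-1}s(y/\delta)|\le(2+\beta)/|y|$.

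By (a), $\Psi$ maps $\RR^d$ into the compact convex set $\mc K$, and Brouwer's theorem gives a fixed point. By (a) and (b), $\eta_c$ concentrates on $\mc M$ uniformly for $c\in\mc K$, which completes (c).
\end{proof}

For $z\in\mathbb S$ we have $\|h_z^\delta\|_\infty\le C/\delta\le Ce^{\eps_0\alpha}$. So the region $U^c$ contributes only $O(e^{-\eps_0\alpha})$ to $H(z)$. We write $\ell:=\log(1/\delta)$.

\subsection{Single--minimizer}

\begin{theorem}\label{thm:single}
Let Assumption \ref{assum} hold. Suppose that $\mc M=\{x_*\}$, that $Q:=\nabla^2f(x_*)$ is positive definite, and that $x_*$ has no zero coordinate. Let $\delta_c$ be given by \eqref{deltac} and $\eps_0$ by Lemma \ref{lem:local}. For every $\eps\in(0,1)$ and all sufficiently large $\alpha$, equation \eqref{CBO} has exactly one invariant measure in $\PP_2$ whenever $\delta\ge e^{-\eps_0\alpha}$. Moreover:
\begin{enumerate}
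\item[(i)] If $\delta\ge(1+\eps)\delta_c$, this measure is locally exponentially stable in $\PP_2$.
\item[(ii)] If $e^{-\eps_0\alpha}\le\delta\le(1-\eps)\delta_c$ and $p\ge2$, then for generic $\rho_0\in\PP_p$ neither $\mm_\alpha(\rho_t)$ nor $\rho_t$ converges as $t\to\infty$.
\item[(iii)] For some $\delta$ with $|\delta/\delta_c-1|\le\eps$, there is a solution for which $\rho_t$ and $\mm_\alpha(\rho_t)$ are periodic. In the time scale of \eqref{CBO}, its minimal period $T$ satisfies
\[
|T/T_c-1|\le\eps,\qquad T_c:=\frac{4\pi}{\sigma^2}\Big(1+\frac{2\lambda}{\sigma^2}\Big)^{-3/2}\sqrt{\log\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All error terms refer to $\alpha\to\infty$ and are uniform in the other variables.

\textit{Step 1. (Laplace's method and uniqueness.)} Let $c\in\mc K$. By Lemma \ref{lem:local}(b), the density of $\sqrt\alpha(x-x_*)$ under $\eta_c(\cdot\,|\,U)$ converges to that of $\mc N(0,Q^{-1})$, and is dominated by a multiple of a fixed Gaussian. For bounded $\varphi$ that is $C^2$ on the ball $U$, Taylor's formula gives
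\begin{equation}\label{laplace}
\Cov_{\eta_c}(x,\varphi)=\frac1\alpha\Big(Q^{-1}\nabla\varphi(x_*)+o(1)\|\nabla\varphi\|_{C^1(U)}\Big)+O(e^{-2\eps_0\alpha})\|\varphi\|_\infty .
\end{equation}
More crudely,
\begin{equation}\label{crude}
|\Cov_{\eta_c}(x,\varphi)|\le C\alpha^{-1/2}\sup_U|\varphi|+Ce^{-2\eps_0\alpha}\|\varphi\|_\infty .
\end{equation}
Now $\Psi'(c)=\kappa\Cov_{\eta_c}\big(x,\delta^{-1}s((x-c)/\delta)\big)$, which is $o(1)$ by \eqref{crude}. So $\Psi$ is a contraction of $\mc K$, and $\mc C=\{c_*\}$. The point $c_*$ depends continuously on $\delta$, and $c_*\to\kappa x_*$.

\textit{Step 2. (Expansion of $H$.)} Let $\delta\le\alpha^{-1/3}$ and $z\in\mathbb S$. The derivative of $-\sgn(y)|y|^{-r}$ is $r|y|^{-r-1}$. Hence Lemma \ref{lem:response} and \eqref{laplace} give $H(z)=o(1)$ for $r_1\ge3$, and
\begin{equation}\label{Hexp}
H(z)=\Gamma(r)\big(S_r+o(1)\big)+o(1)\qquad\text{for }r_1\le3,
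\end{equation}
where
\[
\Gamma(r):=\frac{r^2(r+b)K(q(r))}{\alpha\delta}\,e^{-\ell r},\qquad S_r:=\kappa\,Q^{-1}D\big((1-\kappa)x_*\big)^{-1-r}.
\]
The matrix $S_0=\frac\kappa{1-\kappa}(D(x_*)Q)^{-1}$ is self--adjoint and positive for the inner product defined by $Q$. In the corresponding operator norm, $\|S_0\|_Q$ equals its largest eigenvalue $\nu$, and $\Lambda=b^2\nu/e$. We introduce the \textit{gain}
\[
\mathsf g:=\frac{\Lambda}{\alpha\delta\ell}.
\]
It is decreasing in $\delta$. For $\delta=a\delta_c$ with $a$ in a compact subset of $(0,\infty)$, it equals $1/a+o(1)$.

Let $\chi(t)=te^{1-t}$, whose maximum is $\chi(1)=1$. We claim that, as long as $\mathsf g$ is bounded,
\begin{equation}\label{gain}
\|H(i\omega)\|_Q=\mathsf g\,\chi(\ell r_1)+o(1)\qquad(\omega\in\RR).
\end{equation}
If $r_1\le\ell^{-1/2}$, then \eqref{rbound} and $K(0)=1$ give $|r^2(r+b)K|=(1+o(1))b^2r_1$, and the claim follows from \eqref{Hexp}. If $\ell^{-1/2}\le r_1\le3$, then $|\Gamma|\le C\ell e^{-\sqrt\ell}$. So both sides are $o(1)$ whenever $r_1\ge\ell^{-1/2}$.

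\textit{Step 3. (Proof of (i).)} If $\delta\ge\alpha^{-1/3}$, then \eqref{crude} gives $\|H(i\omega)\|_Q\le C\alpha^{-1/6}$. If $(1+\eps)\delta_c\le\delta\le\alpha^{-1/3}$, then \eqref{gain} gives $\|H(i\omega)\|_Q\le(1+\eps)^{-1}+o(1)$. Since $H$ vanishes at infinity, the maximum principle yields $\|H(z)\|_Q<1$ for $\re z\ge0$. Theorem \ref{thm:stable} applies.

\textit{Step 4. (Proof of (ii).)} Take any sequence of pairs $(\alpha,\delta)$ in this range with $\alpha\to\infty$. By Theorem \ref{thm:generic}, it suffices to show that along a subsequence the number of distinct zeros of $\Delta$ with $\re z>0$ tends to infinity.

For $\theta\in(0,1)$ consider the curve
\[
r_2=\sqrt{\theta(r_1^2+br_1)},\qquad 0\le r_1\le2 .
\]
On it, $\re q(r)=(1-\theta)(r_1^2+br_1)$. Fix $\theta>1-\eps$ such that $2(1-\theta)(4+2b)<1$ and $K\circ q$ has no zero on the curve. This is possible because the zeros are isolated and the curves meet only at $0$.

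The spectral radius of $S_r$ is continuous and positive on the curve. At $r_1=1/\ell$, the spectral radius of $\Gamma(r)S_r$ is $(1+o(1))\theta\mathsf g$. This exceeds $1$, because $\mathsf g\ge(1-\eps)^{-1}+o(1)$. At $r_1=2$ it is $O(\delta/\alpha)$. So it equals $1$ at some point $r^0$ of the curve with $1/\ell<r^0_1<2$. In particular $\Gamma(r^0)$ is bounded. Along a subsequence, $\Gamma(r^0)S_{r^0}$ converges to a matrix $S_\infty$ with an eigenvalue $e^{i\varphi}$, $\varphi\in\RR$.

Let $r=r^0+\zeta/\ell$, with $\zeta$ in a compact subset of $\{|\re\zeta|<(1-\theta)/2\}$. Since $r_1^0\ge1/\ell$,
\[
\re q(r)=(1-\theta)\big((r_1^0)^2+br^0_1\big)+\frac{(2r^0_1+b)\re\zeta}{\ell}+o(r_1^0)\ \in(0,1).
\]
Also $|r^0|\ge(\theta b/\ell)^{1/2}$, so $r/r^0\to1$ and $\Gamma(r)/\Gamma(r^0)\to e^{-\zeta}$. By \eqref{Hexp},
\[
\Delta\big(q(r^0+\zeta/\ell)\big)\longrightarrow\det(I-e^{-\zeta}S_\infty)
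\]
locally uniformly. The limit is not identically zero, and it vanishes at $i(\varphi+2\pi n)$ for all $n\in\mathbb Z$. Hurwitz's theorem concludes, since $q$ is injective on $\{r_1\ge0\}$.

\textit{Step 5. (Proof of (iii).)} Put $S=S_0/\nu$. Choose $\eps_1\in(0,\eps/2)$ so that $I-e^{-\zeta}S$ is invertible for $|\zeta|=\eps_1$. For $z=i\omega$ we have
\[
\omega^2=(r_1^2+br_1)(2r_1+b)^2 .
\]
So $r_1$ increases with $|\omega|$, and $r_1\sim\omega^2/b^3$ as $\omega\to0$.

Let $\ell_c=\log(1/\delta_c)\sim\log\alpha$ and $\omega_c=\sqrt{b^3/\ell_c}$. At $(\delta,z)=(\delta_c,i\omega_c)$ we have $\mathsf g\to1$ and $\ell r_1\to1$. Hence $\nu\Gamma=e^{i\varphi}+o(1)$ there, for some $\varphi=\varphi(\alpha)\in[0,2\pi)$. For $|\zeta|\le\eps_1$ set
\[
\delta=\delta_c\,e^{\re\zeta},\qquad \omega=\omega_c+b\,(\varphi+\im\zeta)/\ell_c .
\]
Since $\rd r/\rd z=1/(2r+b)$, this changes $r$ by $i(\varphi+\im\zeta)/\ell_c+o(1/\ell_c)$. It follows that $\nu\Gamma=e^{-\zeta}+o(1)$, so $H(i\omega)=e^{-\zeta}S+o(1)$.

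By \eqref{gain}, $H(0)=o(1)$. For $|n|\ge2$ we have $\ell r_1\ge4+o(1)$ at $z=in\omega$, so $\|H(in\omega)\|_Q\le e\,\chi(4)+o(1)<1$. Theorem \ref{thm:hopf} gives a periodic solution. In the original time scale its period is $4\pi/(\sigma^2\omega)=(1+o(1))T_c$.
\end{proof}

\subsection{Multiple--minimizer}

\begin{assum}\label{assum:multi}
No weak limit point of $e^{-\alpha f}\rd x/\int e^{-\alpha f}\rd x$, as $\alpha\to\infty$, is a Dirac mass.
\end{assum}

This holds if $\mc M$ consists of at least two non--degenerate minimizers, and also if $\mc M$ has positive volume.

\begin{theorem}\label{thm:multi}
Let Assumptions \ref{assum}, \ref{assum:sep} and \ref{assum:multi} hold. If $\mc M$ is infinite, assume also that $\kappa\le\kappa_0$, for a suitable $\kappa_0(\mc M,\beta)>0$. Then there is $\delta_0>0$ with the following property. For all $\delta\le\delta_0$, all $\alpha\ge\eps_0^{-1}\log(1/\delta)$, all $p\ge2$ and generic $\rho_0\in\PP_p$, neither $\mm_\alpha(\rho_t)$ nor $\rho_t$ converges as $t\to\infty$.
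\end{theorem}

\begin{proof}
Take any sequence of triples $(\alpha,\delta,c_*)$ with $\delta\to0$, $\alpha\ge\ell/\eps_0$ and $c_*\in\mc C$. As before, it suffices to find a subsequence along which the number of distinct zeros of $\Delta$ with $\re z>0$ tends to infinity.

\textit{Step 1. (Expansion of $H$.)} By Lemma \ref{lem:local}, we may assume that $c_*\to\bar c\in\kappa\conv\mc M$, and that $\eta_{c_*}$ converges weakly to a probability measure $\bar\eta$ on $\mc M$. By Lemma \ref{lem:local}(b) and Assumption \ref{assum:multi}, $\bar\eta$ is not a Dirac mass. Define the entire matrix function
\[
(\Sigma_r)_{ij}:=\Cov_{\bar\eta}\big(x_i,\ \sgn(x_j-\bar c_j)|x_j-\bar c_j|^{-r}\big).
\]
Then $\Sigma_{-1}$ is the covariance matrix of $\bar\eta$, which is nonnegative and nonzero. For $z\in\mathbb S$ with $r_1=1+O(1/\ell)$, Lemma \ref{lem:response} gives
\begin{equation}\label{Hmulti}
I-H(z)=J_r+\kappa zK(z)\,\delta^{r-1}\,\Sigma_r+o(1),\qquad J_r:=I-\kappa A(q(r))\Sigma_1 .
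\end{equation}

\textit{Step 2. (Non--degeneracy.)} The polynomial $\mc P_r(t):=\det(J_r+t\Sigma_r)$ has constant coefficient $p_0(r)=\det J_r$ and linear coefficient $p_1(r)=\tr(\operatorname{adj}(J_r)\Sigma_r)$. Both are meromorphic on $\CC$, and we show that neither vanishes identically. For $p_0$ this is clear, since $J_r\to I$ as $|r|\to\infty$.

If $\mc M$ is finite, then $\tr\Sigma_r=\sum_na_nt_n^{-r}$ is a finite sum with distinct $t_n>0$. Not all $a_n$ vanish, because $\tr\Sigma_{-1}>0$. So its mean square along the line $r_1=1$ is positive. On that line $\Sigma_r$ is bounded, so $p_1(r)-\tr\Sigma_r\to0$ at infinity. Thus $p_1\not\equiv0$.

If $\mc M$ is infinite, note that Assumption \ref{assum:sep} keeps $\mc M$ away from the coordinate hyperplanes. Hence $\|\Sigma_1\|\le C(\mc M)$ for small $\kappa$, and we choose $\kappa_0$ so that $\|J_{-1}-I\|<\frac12$ in operator norm. Then $J_{-1}^{-1}$ has positive definite symmetric part, and $p_1(-1)=\det(J_{-1})\tr(J_{-1}^{-1}\Sigma_{-1})\ne0$.

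\textit{Step 3. (Unstable zeros.)} Choose $r^0=1+ir_2$ with $\sqrt b<r_2<\sqrt{b+1}$, at which $p_0$, $p_1$ and $K\circ q$ are all nonzero. Then $z^0=q(r^0)$ has real part in $(0,1)$, and $\mc P_{r^0}$ has a nonzero root. Along a subsequence, $\delta^{ir_2}\to e^{i\varphi}$. By \eqref{Hmulti},
\[
\Delta\big(q(r^0+\zeta/\ell)\big)\longrightarrow\mc P_{r^0}\big(\kappa z^0K(z^0)e^{i\varphi-\zeta}\big)
\]
locally uniformly on $\CC$. The limit is non--constant and $2\pi i$--periodic, and it has a zero. Hurwitz's theorem concludes.
\end{proof}

\begin{remark}
Theorem \ref{thm:multi} applies, for every $\kappa\in(0,1)$, to the planar test function $|x-(1,1)|^2|x+(1,1)|^2$ of \cite[\S4.2]{HKS}, once it is smoothly made quadratic outside a ball. Separately, if $f$ is even, then $\pi_0$ is invariant for all parameters and has consensus point $0$. So when $0\notin\mc M$, the convergence to $\mc M$ asserted in \cite[Corollary 4.10]{HKS} also fails for this elementary reason. The corresponding observation for additive noise is made in \cite[Remark 3.23]{FHKM}.
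\end{remark}

For small $\kappa$, the failure of convergence is a bounded oscillation, and the law of a single particle cannot follow it.

\begin{corollary}\label{cor:chaos}
There is $\kappa_1(f,\beta,d)>0$ such that the following holds for $\kappa\le\kappa_1$. In the setting of Theorem \ref{thm:single}(ii) or Theorem \ref{thm:multi}, for generic $\rho_0\in\PP_p$, both $\mm_\alpha(\rho_t)$ and $\kappa^{-1}\EE[X_t]$ are bounded and have no limit. Moreover, the system \eqref{particles} started from $\rho_0^{\otimes N}$ satisfies
\[
\inf_{N\ge1}\ \limsup_{t\to\infty}\ \WW_1\big(\Law(X^1_t),\rho_t\big)>0 .
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:coupling} and \eqref{mbounds}, $\EE|X_t|^2$ is bounded for small $\kappa$. Then $c_t$ is bounded and $\rho_t(e^{-\alpha f})$ is bounded below, so $\dot c_t=V(c_t,\mu_t)$ is bounded. Hence $\frac{\rd}{\rd t}\EE X_t=-\beta(\EE X_t-c_t)$ is Lipschitz in $t$. If $\EE X_t$ converged, this derivative would tend to $0$, and $c_t$ would converge.

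The same drift computation shows that $\mc W=\frac1N\sum_i|X^i|^2$ has drift at most $C-\frac{\beta-1}2\mc W$. A non--degenerate diffusion with locally Lipschitz coefficients and such a Lyapunov function converges in law \cite[Chapter 4]{Kha}. So $\Law(X^1_t)$ is Cauchy in the bounded--Lipschitz metric, for each $N$. This metric is complete and is dominated by $\WW_1$. The curve $\rho_t$ is not Cauchy in it and does not depend on $N$, so the triangle inequality concludes.
\end{proof}

\section{Conclusion}\label{sec:concl}

\subsection{Summary of main findings}

The size of the noise floor decides whether the rescaled CBO can settle down.
\begin{itemize}
\item With one minimizer, stability is lost when $\alpha\delta\log\alpha$ falls below the constant $\Lambda$ of \eqref{deltac}, and periodic solutions appear there. A fixed $\delta$ lies on the stable side for large $\alpha$, which agrees with the single--minimizer conclusion of \cite{HKS}.
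\item With several minimizers, a small fixed $\delta$ is unstable for all large $\alpha$, and \eqref{double} is generically undefined.
\item No smallness condition on $\kappa$ that is independent of both $\alpha$ and $\delta$ can ensure convergence to equilibrium or uniform--in--time propagation of chaos.
\end{itemize}

\subsection{Future research directions}

The following questions are not settled here.
\begin{itemize}
\item The stability in Theorem \ref{thm:single}(i) is local. Is it global down to the same threshold?
\item We give no estimate of the amplitude of the oscillations. We expect it to vanish as $\alpha\to\infty$ for one minimizer, and to stay of order one for several.
\item Are the periodic solutions stable, and do they exist throughout the unstable range?
\item What happens for $\delta<e^{-\eps_0\alpha}$, where the bulk of the swarm can outweigh its tail in the consensus point?
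\end{itemize}

\appendix

\section{Dense range of the linearized flow}\label{app}

\begin{lemma}\label{lem:dense}
Let $(c_t,v_t)$ solve \eqref{system} in $\mc V$ on $[0,m]$. Then $\Phi_m'(c_0,v_0):\mc V\to\mc V$ has dense range.
\end{lemma}

\begin{proof}
The variational equation is $\dot W=\mc LW+\mc B_tW$. Here $\mc B_t$ is the sum of the map $(\gamma,\varphi)\mapsto(0,k_t\cdot\mathsf T\varphi)$ and a bounded finite--rank operator on $\mc H$, both continuous in $t$. The formal adjoint of $k\cdot\mathsf T$ on $L^2_0$ is $-k\cdot\nabla$, followed by subtraction of the mean. So both $\mc B_t$ and its formal adjoint $\mc B_t^*$ are bounded from $\mc V$ to $\mc H$, uniformly in $t$. By Duhamel's formula, the solution operators $\mc J(t,\tau)$ are strongly continuous on $\mc H$ and on $\mc V$, and map $\mc H$ boundedly into $\mc V$ for $t>\tau$. The same holds for the adjoint equation $-\dot Z=\mc LZ+\mc B_t^*Z$, solved backward in time.

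We use the following backward uniqueness theorem \cite[Chapter III, \S6]{Tem}. If $Z\in L^\infty(\mc V)\cap L^2(\operatorname{Dom}\mc L)$ satisfies $\|\dot Z-\mc LZ\|_{\mc H}\le C\|Z\|_{\mc V}$ on a compact time interval, and vanishes at the final time, then $Z\equiv0$.

Fix $\tau\in(0,m)$, and let $Z_\tau\in\mc H$ be orthogonal to $\mc J(\tau,0)\mc V$. The adjoint solution with terminal value $Z_\tau$ then vanishes at time $0$. It has the regularity above on $[0,\tau']$ for every $\tau'<\tau$. Reversing time, we find that it vanishes on $[0,\tau)$, so $Z_\tau=0$. Thus $\mc J(\tau,0)\mc V$ is dense in $\mc H$.

It follows that the closure of $\mc J(m,0)\mc V$ in $\mc V$ contains $\mc J(m,\tau)W$ for every $W\in\mc V$. Letting $\tau\to m$, we see that it contains $W$.
\end{proof}

\end{document}
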